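\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\Chk}{\mathrm{Check}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{The Curse of Dimensionality for the Scalar ROF Model:\\ Lower Bounds for Deep Networks and Monte Carlo Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scalar Rudin--Osher--Fatemi (ROF) model on $[0,1]^d$. Known polynomial generalization bounds for networks trained with this loss assume that the minimizer is a Barron function. We show that the same assumption on the data is not enough, whatever the architecture. Unless discrete logarithms in groups of order about $2^n$ have circuits of size $2^{O(\sqrt n)}$, there are data of Barron norm at most $d$ for which networks of any depth need superpolynomial size to reach generalization error $1/d$. We also prove an unconditional curse of dimensionality. Every randomized algorithm needs $2^{d/2}/\mathrm{poly}(d)$ evaluations of smooth data to estimate the minimal energy, or the minimizer at a random point, to inverse polynomial accuracy. With Tikhonov regularization, mean square approximation and energy estimation both have polynomial cost. The proofs rest on a simulation of nondeterministic programs by the ROF model.
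\end{abstract}

\section{Introduction}
Neural networks are attractive for variational problems because they can be trained in dimensions where grids are useless \cite{EY}. For many problems this is supported by theory. Solutions of linear elliptic equations with Barron data are approximated by networks of moderate size \cite{Barron,LLW,CLL}. Marwah, Lipton, Lu and Risteski \cite{MLLR} extended such estimates to smooth uniformly convex Lagrangians. For semilinear heat equations, networks of polynomial size are obtained from nonlinear Monte Carlo schemes \cite{HJKN}.

Total variation (TV) regularization \cite{ROF} is not covered by these results. Li, Tai and Yang \cite{LTY} analyzed it side by side with Tikhonov regularization. For two-layer networks trained on the ROF loss they proved a generalization bound whose approximation term decays like $m^{-1/2}\log m$ in the width $m$. They assume that the minimizer lies in the Barron space, and they point out that this is hard for the ROF model to satisfy. The question left open is whether simple \emph{data} suffice: can the ROF model be solved at polynomial cost in high dimension, as the Tikhonov model can? Networks for TV minimization were further studied in \cite{LB}, and limitations of shallow networks for other variational problems were found in \cite{EW,RW}. These works do not decide the question.

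There are good reasons to expect a positive answer. The energy is scalar and strongly convex. The solution map preserves order and is a contraction in $L^1$, so it cannot amplify a signal, as a simulation of general circuits would require. Moreover, the error is an average over the cube, so a difficulty confined to an exponentially small set does not matter.

In this work we give a negative answer in two forms.
\begin{itemize}
\item \emph{Deep networks} (Theorem \ref{thm:deep} and Corollary \ref{cor:deep}). There are data of Barron norm at most $d$ such that any network with generalization error $1/d$ yields a circuit for discrete logarithms with exponents of order $\log^2d$ bits. Under a weak form of the discrete logarithm assumption, no architecture has a rate $\mathrm{poly}(d,\|y\|_{\B^s})\,m^{-\gamma}$ with $\gamma>0$. Under the exponential form, the size must be $d^{\Omega(\log d)}$.
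\item \emph{Randomized algorithms} (Theorem \ref{thm:curse}). With no assumption, estimating the single number $\min L^{TV}$ to inverse polynomial accuracy takes $2^{d/2}/\mathrm{poly}(d)$ evaluations of data with polynomially bounded derivatives. Hence the ROF model has no efficient Monte Carlo method.
\end{itemize}
Both results concern the model of \cite{LTY} itself: one scalar unknown, isotropic TV, quadratic fidelity and the uniform measure. To our knowledge they are the first superpolynomial lower bounds of either kind for it.

The link between TV, cuts and flows is classical \cite{Strang,CD}. We use it to show that the data alone can make the ROF model simulate any directed subgraph of a grid, and thereby any nondeterministic program that works in place. This model is related to catalytic and in-place computation \cite{BCKLS,CGMPS}. The main new step for the first result is a program that tests a shift invariant property while its memory looks nearly random at all times. Its $2^{O(\sqrt n)}$ trade-off recalls Kuperberg's quantum sieve \cite{Kup}, and hashing under shifts was related to discrete logarithms in \cite{BDGIKK}. For the second result we adapt the hierarchy of ``delusive vertices'' that Behnezhad, Roghani and Rubinstein \cite{BRR} introduced for maximum matching; see \cite{ABRR} for pair queries. We need pair queries and polylogarithmic degree at once, and we give a different, self-contained analysis.

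Section \ref{sec2} collects definitions and basic facts. Section \ref{sec3} develops the simulation. Sections \ref{sec4} and \ref{sec5} apply it to deep networks and to randomized algorithms, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
\subsection{TV and Tikhonov regularization}
Let $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For bounded data $y$ we consider, as in \cite{LTY},
\[
L^{TV}(u)=\int_\Omega (u^2-2uy)\,dx+\int_\Omega|\nabla u|,\qquad
L^{Tik}(u)=\int_\Omega \big(u^2-2uy+|\nabla u|^2\big)\,dx .
\]
We write $\hat u$ for the minimizer of $L^{TV}$ in $BV\cap L^2$. The generalization error of $\phi$ is $L^{TV}(\phi)-L^{TV}(\hat u)$. Strong convexity, and minimization along the ray through $\hat u$, give
\begin{equation}\label{eq:basic}
\|\phi-\hat u\|^2\le L^{TV}(\phi)-L^{TV}(\hat u),\qquad L^{TV}(\hat u)=-\|\hat u\|^2 .
\end{equation}
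The map $y\mapsto\hat u$ is a contraction in $L^1$ and in $L^\infty$ \cite[Chapter 2]{ACM}. If $y$ does not depend on some variables, neither does $\hat u$, since averaging over them does not increase the energy.

For an integer $s\ge0$, the Barron norm is
\[
\|y\|_{\B^s}=\inf\Big\{\int(1+|\omega|_1)^s\,|\mu|(d\omega)\ :\ y(x)=\int e^{i\omega\cdot x}\mu(d\omega)\text{ on }\Omega\Big\}.
\]
We write $\|y\|_{C^s}$ for the largest supremum norm of a partial derivative of order at most $s$. Constants, including those in $O(\cdot)$, depend at most on $s$.

\begin{definition}
A \emph{network of size $m$} is a feedforward network on any acyclic graph with at most $m$ units and connections. Its weights and biases lie in $[-2^m,2^m]$, and each activation is the identity, ReLU, softplus or $\tanh$.
\end{definition}
The values and the Lipschitz constant of such a network on $\Omega$ are at most $2^{O(m^2)}$. By rounding, a Boolean circuit of size $(mdt)^{O(1)}$ evaluates it to accuracy $2^{-t}$.

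The Tikhonov problem serves as a comparison. Its minimizer is $u(x)=\E\,y(R(x+\sqrt{2t}\,G))$, where $t$ is standard exponential, $G$ is standard normal in $\mathbb R^d$, and $R$ replaces each coordinate by its distance to $2\Z$. Its minimal energy is $-\int yu$, which can be estimated within $\varepsilon$ from $O(\|y\|_\infty^4\varepsilon^{-2})$ evaluations. Replacing $y$ by a two-layer network \cite{Barron} and the expectation by a sample mean gives a ReLU network of size $\mathrm{poly}(d,\|y\|_{\B^2},1/\varepsilon)$ within $\varepsilon$ of $u$ in $L^2$.

\subsection{TV on directed graphs}
Let $(\Gamma,\A)$ be a finite directed graph and $g:\Gamma\to[-1,1]$. Throughout, $v$ is the minimizer of
\[
J(v)=\sum_{a\in\Gamma}(v_a^2-2g_av_a)+2\sum_{(a,b)\in\A}(v_a-v_b)_+ .
\]
A \emph{flow} is a function $f:\A\to[0,1]$, extended by zero to other pairs, and $\dv f(a)=\sum_b(f_{ab}-f_{ba})$. The set of arcs leaving $U\subset\Gamma$ is $\partial U$.

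\begin{lemma}\label{lem:graph}
(a) $v=g-\dv f$, where $f$ minimizes $\sum_a(g-\dv f)_a^2$ among flows. Moreover $J(v)=-\sum_av_a^2$ and $\min g\le v\le\max g$.

(b) For every $U\subset\Gamma$ we have $\sum_Uv\ge\sum_Ug-|\partial U|$, with equality for $U=\{v>0\}$.
\end{lemma}
\begin{proof}
Apply the minimax theorem to $J(v)=\max_f\sum_a\big(v_a^2-2v_a(g-\dv f)_a\big)$, and note that truncation to $[\min g,\max g]$ does not increase $J$. This proves (a). At the saddle point, an arc has $f_{ab}=1$ if $v_a>v_b$ and $f_{ab}=0$ if $v_a<v_b$. Summing $v=g-\dv f$ over $U$ proves (b).
\end{proof}

\section{A simulation framework for the ROF model}\label{sec3}
\subsection{Simulation of grid graphs}
Let $\Gamma=[n_1]\times\dots\times[n_d]$, where $[n]=\{1,\dots,n\}$. Divide the $i$th axis at the \emph{cut points} $1/n_i,\dots,(n_i-1)/n_i$. We identify elements of $\Gamma$ with the resulting cells, and functions on $\Gamma$ with piecewise constant functions on $\Omega$. Let $\A$ be any set of ordered pairs of cells that share a face, and let $1_{ab}$ indicate that $(a,b)\in\A$. Put
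\[
\Sigma=\sum_in_i,\qquad \lambda=\frac1{2d},\qquad \kappa_i=\frac{2\lambda}{n_i},\qquad 0<\delta\le\frac1{12\Sigma}.
\]

Fix a smooth $\beta$ supported in $[-1,1]$ with $0\le\beta\le\beta(0)=1$, and let $\beta^\pm(t)=\beta(t/\delta\mp1)$. Let $\chi_j=\chi_j(x_j)\in[0,1]$ be smooth, equal to $0$ within $2\delta$ of the cut points and to $1$ beyond $3\delta$, with $l$th derivative $O_l(\delta^{-l})$. Suppose that the cells $a$ and $b=a+\mathbf e_i$ meet at $x_i=\tau$. For $x\in a\cup b$ with $|x_i-\tau|\le2\delta$, set
\[
z_i(x)=\Big[(1-\kappa_i1_{ba})\beta^+(x_i-\tau)-(1-\kappa_i1_{ab})\beta^-(x_i-\tau)\Big]\prod_{j\ne i}\chi_j ,
\]
and set $z_i=0$ elsewhere. The data are
\begin{equation}\label{eq:data}
y=\lambda g\prod_j\chi_j-\tfrac12\dv z .
\end{equation}
They are smooth, with $\|y\|_{C^s}=O(d\,\delta^{-s-1})$. On a cell $a$ they depend only on $g_a$ and the arcs incident to $a$. The field $z$ refunds the cost of a jump, except for a fraction $\kappa_i$ when the jump goes down along an arc.

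\begin{theorem}\label{thm:grid}
The ROF minimizer for the data \eqref{eq:data} satisfies $\|\hat u-\lambda v\|^2=O(\Sigma^2\delta)$.
\end{theorem}
\begin{proof}
We first bound the energy from below. Let $f$ be the flow of Lemma \ref{lem:graph}. On each line in direction $i$, take the function that equals $(f_{ab}-f_{ba})/n_i$ within $2\delta$ of the face between $a$ and $b=a+\mathbf e_i$, vanishes at both ends, and is affine in between. Multiply it by $\prod_{j\ne i}\chi_j$ and call the result $F_i$. The field $Z=z-2\lambda F$ is Lipschitz and has zero normal component on $\partial\Omega$.

We claim that $|Z|\le1$. If some $x_i$ is within $2\delta$ of a cut point, then $Z_j=0$ for $j\neq i$, and $Z_i$ is $\prod_{j\ne i}\chi_j$ times
\[
(1-\kappa_i1_{ba})\beta^+-(1-\kappa_i1_{ab})\beta^--\kappa_i(f_{ab}-f_{ba}).
\]
This lies in $[-1,1]$ because $0\le f_{ab}\le1_{ab}$ and $0\le f_{ba}\le1_{ba}$. At all other points $|Z|=2\lambda|F|\le2\lambda\sqrt d\le1$. Hence $\int|\nabla u|\ge-\int u\dv Z$, and
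\begin{equation}\label{eq:lower}
L^{TV}(u)\ge\|u-\tilde u\|^2-\|\tilde u\|^2,\qquad \tilde u=y+\tfrac12\dv Z=\lambda\Big(g\prod_j\chi_j-\dv F\Big).
\end{equation}
The affine pieces have length at least $1/n_i-4\delta$. So $|\partial_iF_i|\le3$ and $|\tilde u|\le2$. Where all coordinates are farther than $3\delta$ from the cut points, $\dv F=\dv f+O(\Sigma\delta)$. The remaining set has measure at most $6\Sigma\delta$. Therefore
\begin{equation}\label{eq:tilde}
\|\tilde u-\lambda v\|^2=O(\Sigma\delta),\qquad\|\tilde u\|^2=\lambda^2\|v\|^2+O(\Sigma\delta).
\end{equation}

Next we construct a competitor $\bar u$. The \emph{core} of a face consists of its points whose other coordinates are farther than $3\delta$ from the cut points. Start from $\lambda v$. Over the core of the face between $a$ and $b=a+\mathbf e_i$, move the jump from $\tau$ to $\tau+\delta$ if $v_b>v_a$, and to $\tau-\delta$ if $v_b<v_a$. The modified boxes are disjoint and have total volume at most $\Sigma\delta$. We have
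\[
L^{TV}(\bar u)=\int\Big(\bar u^2-2\lambda\bar ug\prod_j\chi_j\Big)dx+\int\big(|\nabla\bar u|-z\cdot\nabla\bar u\big).
\]
The first integral is $\lambda^2\int(v^2-2gv)+O(\Sigma\delta)$. A moved core has area at most $n_i/|\Gamma|$. Its contribution to the second integral, per unit area, is
\[
\kappa_i\lambda\big[1_{ab}(v_a-v_b)_++1_{ba}(v_b-v_a)_+\big].
\]
The other jumps lie on the sides of the boxes or on faces outside their cores. They have height at most $1$ and total area $O(\Sigma^2\delta)$, and $|z|\le1$. Thus
\[
L^{TV}(\hat u)\le L^{TV}(\bar u)\le\lambda^2J(v)/|\Gamma|+O(\Sigma^2\delta)=-\lambda^2\|v\|^2+O(\Sigma^2\delta).
\]
Combining this with \eqref{eq:lower} and \eqref{eq:tilde} completes the proof.
\end{proof}

\subsection{Simulation of programs}
\begin{definition}
A \emph{program} has $S$ states, a memory $w\in\{0,1\}^D$ and $I$ instructions. The instruction $(q,i,b,b',q')$ permits the following step: in state $q$, if $w_i=b$, replace $w_i$ by $b'$ and pass to state $q'$. An instruction may be disabled at some values of $w$. If this never happens, the program is \emph{plain}. A \emph{configuration} is a pair $(q,w)$, and a \emph{run} is a sequence of permitted steps.
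\end{definition}

We turn a program into a graph on $\Gamma=[S]\times[I]\times[2]\times\{0,1\}^D$. Thus $d=D+3$ and $\Sigma=S+I+2+2D$.
\begin{itemize}
\item For each configuration $(q,w)$, the cells $(q,\cdot,1,w)$ form a \emph{row}. We write $[q,w]$ for its cell $(q,1,1,w)$.
\item For each instruction $e=(q,i,b,b',q')$ and each setting of the bits other than $w_i$, the cells $(\cdot,e,2,w)$, with both values of $w_i$, form a \emph{column}.
\item Adjacent cells of the same row or column are joined in both directions.
\item The column has the \emph{entry arc} $(q,e,1,w)\to(q,e,2,w)$ at $w_i=b$, unless $e$ is disabled at $w$. It has the \emph{exit arc} $(q',e,2,w)\to(q',e,1,w)$ at $w_i=b'$.
\end{itemize}
There are no other arcs. Steps correspond to entry arcs, and a path from $[q,w]$ to $[q',w']$ exists exactly when a run does. We say that a configuration \emph{owns} its row and the columns entered from it, with their entry and exit arcs. A run without repeated configurations lifts to a simple path whose cells and arcs are owned by the configurations of the run.

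\begin{theorem}\label{thm:barron}
Consider the graph of a plain program, and let $g$ depend only on the first three coordinates. For every $0<\varepsilon<1$ there are data $y$ with $\|y\|_{\B^s}\le(\Sigma/\varepsilon)^{O(1)}$ and $\|\hat u-\lambda v\|_{L^1}\le\varepsilon$.
\end{theorem}
\begin{proof}
The arcs fall into $O(SI)$ families. In each family, tail and head are prescribed in at most four coordinates, including the direction of the arc, and the other bits are arbitrary. Split $z$ into one term $(\beta^+-\beta^-)(x_i-\tau)\prod_{j\ne i}\chi_j$ for each cut point and one term for each family. Split $g$ according to its first three coordinates. Then \eqref{eq:data} is a sum of $O(\Sigma^2)$ terms. Each is a product of at most four smooth univariate functions, times the cutoffs $\chi_j$ in all remaining variables.

Delete these remaining cutoffs. The product of the other factors has $L^1$ norm $O(1)$, so each term changes by $O(\Sigma\delta)$ in $L^1$. By the $L^1$ contraction and Theorem \ref{thm:grid}, the new minimizer is within $O(\Sigma^3\delta+\Sigma\sqrt\delta)$ of $\lambda v$ in $L^1$. This is at most $\varepsilon$ for $\delta=c\,\varepsilon^2\Sigma^{-3}$ with a small constant $c$.

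Each univariate factor extends to a smooth function supported in $[-1,2]$ with $l$th derivative $O_l(\delta^{-l-1})$. Its Barron norm is therefore $O(\delta^{-s-3})$. The norm is submultiplicative on tensor products, since $1+|\omega|_1\le\prod_j(1+|\omega_j|)$. The bound on $\|y\|_{\B^s}$ follows.
\end{proof}

\section{Lower bound for deep neural networks}\label{sec4}
Let $p$ be a prime, let $\zeta\in\Z_p^*$ have order $r$, and put $n=\lceil\log_2r\rceil$. We call $(p,\zeta)$ \emph{admissible} if $\log_2p\le n^{10}$. Let $\DL(p,\zeta)$ be the least size of a Boolean circuit that maps $\zeta^b$ to $b$ for all $0\le b<r$.

\begin{assumption}\label{ass:dl}
The ratio $\log\DL(p,\zeta)/\sqrt n$ is unbounded over admissible pairs.
\end{assumption}
Admissible pairs include the groups of DSA and Schnorr signatures. For prime $r$ and $\log p\approx n^4$, the best known circuits have size $2^{\Theta(n)}$, and generic algorithms cannot do better even with preprocessing \cite{CK}. Assumption \ref{ass:dl} asks for much less.

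Fix an admissible pair with $n$ large. Let $\ell$ be the bit length of $p$, let $k$ be the largest integer with $2^{k^2}\le r/8$, and put
\[
\Delta=2^k,\qquad H=\Delta^k,\qquad R_t=\{iH/\Delta^t:0\le i<\Delta\}\subset\Z_H\quad(1\le t\le k).
\]
A \emph{leaf} is a pair $(j,h)$, where $j\in\Z_H=\{0,\dots,H-1\}$ and $h:\mathbb F_2^\ell\to\mathbb F_2^k$ is affine. Leaves correspond exactly to strings of $k^2+k(\ell+1)$ bits. A \emph{claim of level $t$} is a list $c$ of $2^t$ leaves. The claim $c+a$ is obtained by adding $a$ to every $j$, modulo $H$. Truth for a base point $\xi\in\Z_p^*$ is defined recursively.
\begin{itemize}
\item A leaf $(j,h)$ is true if $h(\xi\zeta^j\bmod p)=0$.
\item A claim of level $t\ge1$ with halves $c',c''$ is true if $c'+a$ and $c''+a$ are both true for some $a\in R_t$.
\end{itemize}
The first lemma says that claims detect whether two base points differ by a small exponent.

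\begin{lemma}\label{lem:claims}
For every $\xi$, a uniform claim of any level is true with probability at most $1/\Delta$. The probability that a uniform claim of level $k$ is true for both $\xi$ and $\xi\zeta^b$ is

(a) at least $1/(4\Delta)$ if $0\le b\le H/(4\Delta)$;

(b) at most $\Delta^{-2}$ if $H\le b\le r-H$.
\end{lemma}

A direct recursive verification keeps $k$ pending true claims in memory. Its runs then pass through a fraction of about $\Delta^{-k}$ of the configurations, a bottleneck that the ROF model cuts at negligible cost. To avoid this, we hide each pending claim in a \emph{pool} of $\Delta$ random claims and forget its position. A pool that contains a true claim is typical. If its other entries are false, the program still has to retrieve the claim that it hid.

\begin{lemma}\label{lem:program}
There is a plain program with $\Sigma\le\Delta^{O(1)}$, in which no run repeats a state, with the following properties. Its memory is $w=(\xi,c,P_0,\dots,P_{k-1})$, where $c$ is a claim of level $k$ and the pool $P_t$ is a list of $\Delta$ claims of level $t$. It has an initial state $q_0$ and a final state $q_1$. Consider initial memories with $\xi\in\Z_p^*$.

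(a) If $c$ and all pool entries are false, no run from $(q_0,w)$ reaches $q_1$.

(b) For each $w$ in which $c$ is true, one can choose a random run from $(q_0,w)$ to $q_1$. The expected number $\rho(q,w')$ of these runs that visit $(q,w')$ satisfies $\sum_{w'}\rho(q,w')^2\le\Delta^32^D$ for every $q$.
\end{lemma}
Both lemmas are proved in the appendix. We can now state the first main result, which is an unconditional reduction.

\begin{theorem}\label{thm:deep}
For every $s$ there is a constant $C$ with the following property. Let $(p,\zeta)$ be admissible, with $n\ge C$, and let $d\ge2^{C\sqrt n}$. Then there are data $y$ on $[0,1]^d$ with $\|y\|_{\B^s}\le d$ such that every network $\phi$ with $\|\phi-\hat u\|^2\le1/d$ has size
\[
m\ge\DL(p,\zeta)^{1/C}/d .
\]
In particular, this applies to every network with $L^{TV}(\phi)-L^{TV}(\hat u)\le1/d$.
\end{theorem}
\begin{proof}
\emph{Step 1: the graph minimizer decides claims.} Take the graph of the program in Lemma \ref{lem:program}. Put $g=-1$ on the final cells $[q_1,w]$, and $g=\theta:=(2S^2I\Delta^{15})^{-1}$ elsewhere.

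Let $U_0$ be the set of cells from which no final cell can be reached. Then $\partial U_0=\emptyset$, so Lemma \ref{lem:graph} gives $\sum_{U_0}v\ge\theta|U_0|$. Since $v\le\theta$, we have $v=\theta$ on $U_0$. Hence
\begin{equation}\label{eq:false}
v[q_0,w]=\theta\quad\text{if $c$ and all pool entries are false.}
\end{equation}

Now let $U=\{v>0\}$. Lemma \ref{lem:graph}(b) gives $0\le\sum_Ug-|\partial U|$. So the arcs in $\partial U$ and the final cells in $U$ number at most $\theta|\Gamma|=2\theta SI2^D$ in total. Every run to $q_1$ from a configuration with $[q_0,w]\in U$ visits the owner of one of them. By Lemma \ref{lem:program}(b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:true}
\#\{w:\ c\text{ is true},\ v[q_0,w]>0\}\le(2\theta SI2^D)^{1/2}(S\Delta^32^D)^{1/2}=\Delta^{-6}2^D.
\end{equation}

\emph{Step 2: the network decides claims.} Apply Theorem \ref{thm:barron} in dimension $D+3$, with $\lambda=1/(2D+6)$ and $\varepsilon=\lambda\theta\Delta^{-6}/(SI)$. The quantities $D$, $\|y\|_{\B^s}$ and $\varepsilon^{-2}$ are all $\Delta^{O(1)}$, and $\Delta\le2^{\sqrt n}$. For large $C$ we can therefore add unused variables to reach dimension $d$, with $\|y\|_{\B^s}\le d$ and $d^{-1/2}\le\varepsilon$. A network as in the statement then has $\|\phi-\lambda v\|_{L^1}\le2\varepsilon$.

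The cells $[q_0,w]$ have total volume $1/(2SI)$. Let $w$ be uniform and let $x$ be uniform in $[q_0,w]$. By Markov's inequality, $|\phi(x)-\lambda v(x)|\le\lambda\theta/4$ except with probability $16\Delta^{-6}$. Conditioning on $\xi\in\Z_p^*$ at most doubles probabilities.

Given $(\xi,c)$, perform $\Delta^3$ independent trials. In each, draw uniform pools and a uniform $x\in[q_0,w]$, and evaluate $\phi(x)$ to accuracy $\lambda\theta/8$. Declare $c$ true if all results are below $\lambda\theta/2$. In each trial, all pool entries are false with probability at least $(1-1/\Delta)^{k\Delta}\ge\Delta^{-2}$. By \eqref{eq:false} and \eqref{eq:true}, the probability of a wrong declaration for uniform $(\xi,c)$ is at most
\[
\Delta^3\cdot O(\Delta^{-6})+e^{-\Delta}=O(\Delta^{-3}).
\]

\emph{Step 3: discrete logarithms.} Given $\zeta^b$, draw a uniform $(\xi,c)$ and apply Step 2 to $(\xi,c)$ and $(\xi\zeta^b,c)$. Each of these pairs is uniform. By Lemma \ref{lem:claims}, $O(n\Delta^2)$ repetitions give a test that accepts if $0\le b\le H/(4\Delta)$ and rejects if $H\le b\le r-H$, with error probability at most $2^{-3n}$.

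Apply the test to $\zeta^{b-a}$ for all multiples $a$ of $H/(4\Delta)$ in $[0,r)$. There are $O(\Delta^3)$ of them, because $r<16\Delta^2H$. Some $a$ is accepted, and every accepted $a$ is within $H\le r/8$ of $b$ modulo $r$. Doing the same for $\zeta^{2^ib}$, $0\le i\le n$, gives each $2^ib/r$ modulo $1$ within $1/8$. As in phase estimation \cite{Kit}, each successive value halves the uncertainty in $b/r$, so these values determine $b$ efficiently.

The total failure probability is less than $2^{-n}\le1/r$. As in \cite{Adl}, one choice of the randomness therefore works for all $b$. Fixing it gives a circuit of size $(md)^{O(1)}$. This proves the bound on $m$, and the last assertion follows from \eqref{eq:basic}.
\end{proof}

\begin{corollary}\label{cor:deep}
Fix $s$. (a) Under Assumption \ref{ass:dl}, there are no constants $K,\gamma>0$ such that, for all $d$, $y$ and $m$,
\[
\inf_{\phi\text{ of size }m}L^{TV}(\phi)-L^{TV}(\hat u)\le K\big(d+\|y\|_{\B^s}\big)^Km^{-\gamma}.
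\]

(b) Suppose that for some $c>0$ and all large $n$ there is an admissible pair with $\DL\ge2^{cn}$. Then for all large $d$ there are data with $\|y\|_{\B^s}\le d$ for which generalization error $1/d$ requires size $d^{\Omega(\log d)}$.
\end{corollary}
\begin{proof}
For (a), take $d=\lceil2^{C\sqrt n}\rceil$. The proposed rate would give $\DL\le d^{O(1)}=2^{O(\sqrt n)}$. For (b), take $n=\lfloor(\log_2d)^2/C^2\rfloor$.
\end{proof}

\noindent\textbf{Remark.} The obstruction is in the approximation error, so more samples or better training cannot remove it. Dividing $y$ and $\hat u$ by $d$ gives an equivalent statement with data in the unit Barron ball, regularization weight $\alpha=1/d$ and generalization error $d^{-3}$.

\section{Lower bound for randomized algorithms}\label{sec5}
We now consider algorithms that evaluate $y$ at adaptively chosen points. Only the worst-case number of evaluations is counted.

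The parameters of this section are independent of those of Section \ref{sec4}. Put
\[
D=d-3,\quad N=2^D,\quad k=2D,\quad\epsilon=\frac1{4k+4},\quad\gamma=\epsilon^2,\quad\eta=\gamma^{15}.
\]
For each \emph{rank} $0\le i\le k$ there are two \emph{ordinary} types $A_i,B_i$ and, following \cite{BRR}, one \emph{delusive} type $E_i$. The distribution $\pi$ gives mass $\pi_0=1/((k+1)(2+\epsilon))$ to each ordinary type and $\epsilon\pi_0$ to each delusive type. Let $P^-$ be the stochastic matrix whose nonzero off-diagonal entries are as follows, where $a$ is ordinary of rank $i$:
\begin{gather*}
P(A_i,A_{i\pm1})=P(B_i,B_{i\pm1})=\eta,\qquad P(E_i,E_j)=\gamma\quad(i\ne j),\\
P(a,E_j)=\gamma,\quad P(E_j,a)=\epsilon\quad(j\le i),\qquad P(a,E_{i+1})=\epsilon\eta,\quad P(E_{i+1},a)=\eta .
\end{gather*}
The stochastic matrix $P^+$ has in addition $P(A_k,B_k)=P(B_k,A_k)=\eta$. All diagonal entries are at least $1/4$. Both matrices are reversible for $\pi$, so $K^\pm(a,b)=P^\pm(a,b)/\pi(b)$ is symmetric.

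The random graph $G^\pm$ has vertex set $\{0,1\}^D$. The vertices receive independent types $\sigma_w\sim\pi$. Each pair is then joined independently with probability $\varrho K^\pm(\sigma_w,\sigma_{w'})$, where $\varrho=D^2/(\eta N)$. This probability is at most $\Lambda/N$, where $\Lambda=\lceil D^2/(\eta\epsilon\pi_0)\rceil=D^{O(1)}$.

We route edges through the hypercube by fixing one bit at a time, as in \cite{VB}. An ordered pair $(w,w')$ \emph{uses the slots} $(i,u_i)$, $0\le i\le D$, where $u_i=(w'_1,\dots,w'_i,w_{i+1},\dots,w_D)$. Each slot is used by $N$ ordered pairs.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$ the following hold.

(a) Each ordinary type has between $\pi_0N-N^{2/3}$ and $\pi_0N+N^{2/3}$ vertices, and at most $\pi_0N/3$ vertices are delusive.

(b) $G^+$ has $\lfloor\pi_0N-N^{2/3}\rfloor$ vertex-disjoint paths from type $A_0$ to type $B_0$. In $G^-$, every such path contains a delusive vertex.

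(c) Each slot is used by at most $12\Lambda$ ordered pairs of adjacent vertices.
\end{lemma}

A \emph{vertex query} reveals whether a vertex has type $A_0$, type $B_0$ or neither. A \emph{pair query} reveals whether two vertices are adjacent.

\begin{lemma}\label{lem:queries}
There is a constant $C_0$ such that, for $Q\le\sqrt N D^{-C_0}$, any algorithm with at most $Q$ vertex queries and $QN$ pair queries has acceptance probabilities on $G^+$ and $G^-$ that differ by $o(1)$.
\end{lemma}
These lemmas are also proved in the appendix.

\begin{theorem}\label{thm:curse}
For every $s$ there is a constant $C$ such that the following holds for all large $d$. Suppose that a randomized algorithm performs one of the following tasks for all smooth $y$ with $\|y\|_{C^s}\le d^C$.

(a) It estimates $\min L^{TV}$ within $d^{-C}$ with probability at least $2/3$.

(b) On input $x$ it returns a number $\phi(x)$, with $\int_\Omega\E|\phi(x)-\hat u(x)|^2dx\le d^{-C}$.

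\noindent Then it uses at least $2^{d/2}d^{-C}$ evaluations of $y$ in the worst case.
\end{theorem}
\begin{proof}
We encode $G^\pm$ as a program. The states are ``in'', ``out'' and $(i,l)$, where $0\le i\le D$ and $l\in[12\Lambda]$. The instruction list contains all $I=4DS^2$ possible instructions, but only the following steps are enabled. First, $(\mathrm{in},w)\to(\mathrm{out},w)$ for every $w$. Second, for every ordered pair $(w,w')$ of adjacent vertices, the steps
\[
(\mathrm{out},w)\to((0,l_0),u_0)\to\dots\to((D,l_D),u_D)\to(\mathrm{in},w').
\]
Here $l_i$ is the lexicographic position of $(w,w')$ among the adjacent pairs that use the slot $(i,u_i)$. Steps that involve an index $l_i>12\Lambda$ are omitted. A step into a state $(i,l)$ with $i\ge1$ acts on bit $i$, and the other steps read bit $1$ without changing it. Different pairs use different intermediate configurations.

Put $g=1$ on $[\mathrm{in},w]$ if $\sigma_w=A_0$, put $g=-1$ on $[\mathrm{out},w]$ if $\sigma_w=B_0$, and put $g=0$ elsewhere. Define $y$ by \eqref{eq:data}. A cell meets at most one possible entry arc, and its presence depends on at most two slots. So one vertex query and $2N$ pair queries determine $y$ on a whole cell.

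Assume the events of Lemma \ref{lem:random}. In $G^+$, the disjoint paths give runs with no common configuration, which lift to arc-disjoint paths in $\Gamma$. Send one unit of flow along each. Then $g-\dv f$ takes values in $\{0,\pm1\}$ and is nonzero on $O(N^{2/3})$ cells. Lemma \ref{lem:graph}(a) gives $\|v\|^2=O(N^{-1/3})$.

In $G^-$, let $U$ be the set of cells reachable from $\{g=1\}$ without using the entry arc of a step $(\mathrm{in},w)\to(\mathrm{out},w)$ with $w$ delusive. Then $U$ contains no cell with $g=-1$, and $|\partial U|\le\pi_0N/3$. Lemma \ref{lem:graph}(b) gives $\sum_Uv\ge\pi_0N/2$. Hence $\lambda\|v\|\ge\lambda\|v\|_{L^1}\ge\tau$, where $\tau=\lambda\pi_0/(4SI)=d^{-O(1)}$.

By Theorem \ref{thm:grid}, we can fix $\delta=d^{-O(1)}$ so that $\|\hat u-\lambda v\|\le\tau/8$. Then $\|y\|_{C^s}\le M$ for some $M=d^{O(1)}$, and
\[
\|\hat u\|\le\tau/4\quad\text{for }G^+,\qquad\|\hat u\|\ge3\tau/4\quad\text{for }G^-.
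\]
Let $C$ be large. Since $\min L^{TV}=-\|\hat u\|^2$, an algorithm for (a) distinguishes the two cases with constant advantage. Given an algorithm for (b), truncate its output to $[-M,M]$, which does not increase its error. At a uniform point, the root mean square of the output is within $d^{-C/2}$ of $\|\hat u\|$. So $O(M^4\tau^{-4})$ independent calls distinguish the cases. In either situation Lemma \ref{lem:queries} gives the bound.
\end{proof}

\noindent\textbf{Remark.} The proof allows an evaluation to return all derivatives of $y$ as well. For $s\ge1$, the values on a grid of $d^{O(d)}$ points determine $y$ accurately enough for both tasks. The exponent in Theorem \ref{thm:curse} is therefore optimal up to a factor $O(\log d)$.

\section{Conclusion and future works}\label{sec6}
TV and Tikhonov regularization admit similar error bounds once the minimizer is assumed to be simple. Under assumptions on the data alone they behave differently. The Tikhonov model is solved by Monte Carlo averaging and by networks of polynomial size. The scalar ROF model needs exponentially many evaluations, and under Assumption \ref{ass:dl} it has no polynomial network rate for Barron data.

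Both results concern inverse polynomial accuracy and worst-case data. The network bound is conditional, and the exponential bound uses smooth data whose Barron norm we do not control. It remains open whether deep networks need size $\exp(d^c)$ for Barron data, and whether Assumption \ref{ass:dl} can be replaced by a worst-case complexity assumption. It would also be useful to find conditions on the data that restore polynomial rates.

\appendix
\section{Proof of Lemma \ref{lem:claims}}
\begin{proof}
Let $G_t=(H/\Delta^t)\Z_H$, so that $G_0=\{0\}$ and $G_k=\Z_H$. The set $R_t$ is a transversal of $G_{t-1}$ in $G_t$. By induction, the truth of a claim of level $t$ is invariant under shifts by $G_t$.

View such a claim as a binary tree. A \emph{certificate} assigns an element of $R_i$ to each node of height $i\ge1$. It moves each leaf by the sum of the elements at its ancestors, which lies in $G_t$. It is \emph{valid} if all moved leaves are true. A claim is true exactly when it has a valid certificate. There are $\Delta^{2^t-1}$ certificates, and each is valid with probability $\Delta^{-2^t}$, even conditionally on the exponents $j$. So the probability $p_t$ of truth is at most $1/\Delta$.

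A uniform affine map takes independent values at two distinct points. Therefore two certificates that evaluate every leaf's map at different group elements are both valid with probability $\Delta^{-2\cdot2^t}$. In case (b), $\xi\zeta^j\ne\xi\zeta^{b+j'}$ for all $0\le j,j'<H$. A union bound over pairs of certificates proves (b).

The same argument applies to $c'+a$ and $c'+a'$, where $c'$ has level $t-1$ and $a\ne a'$ lie in $R_t$. Indeed, the moved exponents of each leaf lie in different cosets of $G_{t-1}$, and $H\le r$. So these two claims are both true with probability at most $\Delta^{-2}$. The halves of a uniform claim are independent, and Bonferroni's inequality gives
\[
p_t\ge\Delta p_{t-1}^2-\tfrac12\Delta^2\Delta^{-4},\qquad\text{hence}\qquad1-\Delta p_t\le2(1-\Delta p_{t-1})+\frac1{2\Delta}.
\]
Since $\Delta p_0=1$ and $2^k=\Delta$, we obtain $p_k\ge1/(2\Delta)$.

For (a), suppose that $c$ has a valid certificate for $\xi$ whose moved exponents are all at least $b$. The same certificate is valid for $c-b$ at the base point $\xi\zeta^b$. By shift invariance, $c$ is true for $\xi\zeta^b$ as well. The expected number of valid certificates with some moved exponent below $b$ is at most $\Delta^{-1}2^kb/H\le1/(4\Delta)$. Subtracting this from $p_k$ proves (a).
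\end{proof}

\section{Proof of Lemma \ref{lem:program}}
\begin{proof}
The procedure $\Chk_t$ acts on a memory block that holds a claim of level $t$, and on the pools $P_0,\dots,P_{t-1}$. It also reads $\xi$. The procedure $\Chk_0$ gets stuck if its leaf is false. Otherwise it overwrites the leaf with arbitrary bits. For $t\ge1$, on a block with halves $c',c''$, the procedure is as follows.
\begin{enumerate}
\item Choose $a\in R_t$, add it to both halves, and forget $a$.
\item Choose $i\in[\Delta]$, swap $c''$ with entry $i$ of $P_{t-1}$, and forget $i$.
\item Run $\Chk_{t-1}$ on the first half.
\item Choose $i\in[\Delta]$, swap the second half with entry $i$ of $P_{t-1}$, and forget $i$.
\item Run $\Chk_{t-1}$ on the second half.
\end{enumerate}
The program is $\Chk_k$ on $c$, with its fewer than $2\Delta$ calls written out separately. Choices are held in the state, and forgetting means that the branches merge.

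\emph{Size.} The memory has $O(\Delta^2)$ leaves. Additions and swaps are done bit by bit, with the position and $O(1)$ further bits in the state. The element $\xi\zeta^j$ is the product of $\xi$ and at most $k^2$ constants $\zeta^{2^i}$ selected by the bits of $j$. Multiplication modulo $p$ has circuits of depth $O(\log^2\ell)$, and $\ell\le n^{10}+1$. So the truth of a leaf is given by a Boolean formula of depth $O(\log^3n)$, whose size is at most $\Delta$ for large $n$. Short-circuit evaluation of this formula needs one state per literal and does not change the memory. Thus the program is plain and acyclic, and $\Sigma\le\Delta^{O(1)}$.

\emph{Proof of (a).} We show the following by induction. If all entries of $P_0,\dots,P_{t-1}$ are false and a run of $\Chk_t$ finishes, then its claim was true and these pools are restored. This is clear for $t=0$. For $t\ge1$, the induction hypothesis in step 3 shows that $c'+a$ was true and that $P_0,\dots,P_{t-2}$ are restored. In step 5 it shows that the claim retrieved in step 4 was true. The only entry of $P_{t-1}$ that can be true at that time is the deposited claim $c''+a$. So $c''+a$ is true, and step 4 undoes step 2. This completes the induction.

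\emph{Proof of (b).} We use the following strategy. Take the least valid $a$ in step 1, a uniform $i$ in step 2, and a uniform index of a true entry in step 4. Overwrite leaves with uniform bits. Started from a true claim, this strategy finishes for all contents of the pools.

Fix $\xi$. Let $\mathsf U$ denote the uniform probability measure on any part of the memory. On claims of a given level, let $\mathsf T=\Delta\,1_{\rm true}\,\mathsf U$. We prove by induction:
\begin{quote}
Start $\Chk_t$ from the measure $\mathsf T\otimes\mathsf U$ on its block and its pools. Then the final measure is at most $\mathsf U$. At every state, the measure of the runs that visit it has a density $\psi$ with respect to $\mathsf U$ that satisfies $\int\psi^2\,d\mathsf U\le2^t\Delta^4$.
\end{quote}
The strategy preserves inequalities between measures. It also leaves alone any product factor on the rest of the memory.

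For $t=0$ the density is always at most $\Delta$, and the final measure is $\mathsf U$. Let $t\ge1$. During steps 1, 2 and 4, the state and the memory determine the memory at the start of the step. So neither the maximum nor the second moment of the density increases before the choice is forgotten. It remains to follow the ends of the steps.

After step 1 both halves are true, and each memory has at most $\Delta$ preimages. So the measure is at most $\mathsf T\otimes\mathsf T\otimes\mathsf U$, whose density is at most $\Delta^2$.

In step 2, each index $i$ is chosen with probability $1/\Delta$. On the second half and $P_{t-1}$, it contributes the density $1_{\{\text{entry $i$ is true}\}}$. So the measure after step 2 is at most $\mathsf T\otimes\nu\mathsf U$. Here $\mathsf T$ is on the first half, and $\nu$ is the number of true entries of $P_{t-1}$. Under $\mathsf U$, the variable $\nu$ is binomial with mean at most $1$, so $\int\nu^2d\mathsf U\le2$.

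Step 3 does not touch $P_{t-1}$. By induction, the second moments during this step are at most $2\cdot2^{t-1}\Delta^4$, and it ends with a measure at most $\nu\mathsf U$.

In step 4, each true entry is chosen with probability $1/\nu$, which cancels the density $\nu$. Each of the $\Delta$ indices then contributes at most the density $1_{\{\text{second half is true}\}}$. So the result is at most $\mathsf T$ on the second half times $\mathsf U$ on the rest. The induction hypothesis now applies to step 5 and completes the claim.

Starting one run from each memory with a true claim gives $\rho=\psi/\Delta$. Summing over $\xi$, we get $\sum_{w'}\rho(q,w')^2\le2^D2^k\Delta^2=\Delta^32^D$.
\end{proof}

\section{Proof of Lemma \ref{lem:random}}
\begin{proof}
Part (a) follows from Chebyshev's inequality, since the delusive types have total mass $\pi_0/4$. Condition on types that satisfy (a).

For (b), select $N'=\lfloor\pi_0N-N^{2/3}\rfloor$ vertices from each of $A_0,\dots,A_k,B_k,\dots,B_0$. In $G^+$, vertices of consecutive classes are adjacent with probability $D^2/(\pi_0N)\ge D^2/(2N')$. Suppose that two consecutive classes have no perfect matching. By Hall's theorem, for some $1\le t\le(N'+1)/2$, there are $t$ vertices in one class and $N'-t+1$ in the other with no edge between them. This has probability at most $2\sum_{t\ge1}(N^2e^{-D^2/4})^t=o(1/k)$. Concatenating the matchings gives the paths. In $G^-$ no edge joins a type $A_i$ to a type $B_j$.

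For (c), the number of edges among the pairs of one slot is a sum of independent indicators with mean at most $\Lambda$. By Chernoff's bound it exceeds $6\Lambda$ with probability at most $2^{-6\Lambda}$. Each edge gives at most two ordered pairs. There are $(D+1)N$ slots and $\Lambda\ge D^2$, so a union bound applies.
\end{proof}

\section{Proof of Lemma \ref{lem:queries}}
Let $T_j$ be the set of types of rank at least $j$. For $1\le j\le k$ and $a\in T_j$, both $P=P^+$ and $P=P^-$ have the following properties.
\begin{itemize}
\item[(P1)] $P(E_j,b)\ge\gamma P(a,b)$ for every type $b$.
\item[(P2)] $P(a,E_i)=\gamma$ for $i<j$, and $P(a,E_j)\ge\gamma$. All other transitions from $a$ out of $T_j$ lead to $A_{j-1}$ or $B_{j-1}$, with total probability at most $2\eta$.
\end{itemize}
We first show that no small forest of observations can favor $G^-$ over $G^+$. The estimate holds for every forest, so adaptivity causes no difficulty.

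\begin{lemma}\label{lem:tree}
Let $(V,F)$ be a forest. For $x\in V$ let $o_x$ be a nonnegative function of the type that is constant on $T_1$. Put
\[
Z^\pm=\sum_\sigma\prod_{x\in V}\pi(\sigma_x)o_x(\sigma_x)\prod_{xx'\in F}K^\pm(\sigma_x,\sigma_{x'}).
\]
Then $Z^+\ge(1-\gamma^{-5}2^{1-k}|V|^2)Z^-$.
\end{lemma}
\begin{proof}
By continuity we may assume $o_x>0$. Root each tree, and give each vertex $x$ an arbitrary matrix $P_x\in\{P^+,P^-\}$. Define, from the leaves upward,
\[
m_x=o_x\prod_{x'\text{ child of }x}M_{x'},\qquad M_x=P_xm_x,\qquad Z=\prod_{x\text{ root}}\sum_a\pi(a)m_x(a).
\]
If all matrices equal $P^\pm$, then $Z=Z^\pm$. For a positive function $m$ let
\[
\osc_jm=1-\frac{\min_{T_j}m}{\max_{T_j}m},\qquad t_j(x)=\sum_{x'\text{ child of }x}\osc_jM_{x'} .
\]
Note that $\osc_j(mm')\le\osc_jm+\osc_jm'$. By (P1),
\[
\frac{M_x(E_j)}{\max_{T_j}M_x}\ge\max\{\gamma,\,1-\osc_jM_x\}\ge\gamma^{2\osc_jM_x}.
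\]
Taking products over children gives, for $j\ge1$,
\begin{equation}\label{eq:prod}
\osc_jm_x\le t_j(x),\qquad m_x(E_j)\ge\gamma^{2t_j(x)}\max_{T_j}m_x .
\end{equation}

Let $h(t)=\gamma^5t/2$ for $t<2$ and $h(t)=t/2$ for $t\ge2$. We claim that, for $2\le j\le k$,
\begin{equation}\label{eq:step}
\osc_jM_x\le t_j(x)-h(t_j(x))+\tfrac12h(t_{j-1}(x)).
\end{equation}
Write $m=m_x$, $t=t_j(x)$ and $t'=t_{j-1}(x)$. In the rows of $P_x$ indexed by $T_j$, move the mass on $A_{j-1}$ and $B_{j-1}$ to the diagonal, and call the result $P'$. By (P2), for $a\in T_j$, the value $P'm(a)$ equals $\gamma\sum_{i\le j}m(E_i)$ plus $1-(j+1)\gamma$ times a convex combination of values of $m$ on $T_j$. The first summand does not depend on $a$. By \eqref{eq:prod},
\[
\osc_jP'm\le\frac{\min\{1,t\}}{1+\gamma^{1+2t}}\le t-h(t).
\]
By (P2) and \eqref{eq:prod} at rank $j-1$, for $a\in T_j$,
\[
|M_x(a)-P'm(a)|\le2\eta t'\max_{T_{j-1}}m\le2\eta t'\gamma^{-2t'}m(E_{j-1})\le2\eta t'\gamma^{-1-2t'}P'm(a).
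\]
So $\osc_j(M_x/P'm)\le\min\{1,4\eta t'\gamma^{-1-2t'}\}$. This is at most $h(t')/2$: for $t'\ge4$ use the bound $1$, and for $t'<4$ use $4\gamma^6t'\le\gamma^5t'/4$. Adding the two estimates proves \eqref{eq:step}.

Sum \eqref{eq:step} over $x$. Since $\sum_xt_j(x)\le\sum_x\osc_jM_x$, we get
\[
\sum_xh(t_j(x))\le\tfrac12\sum_xh(t_{j-1}(x)).
\]
Also $\sum_xh(t_1(x))\le|V|/2$. Hence $\osc_km_x\le t_k(x)\le\gamma^{-5}2^{1-k}|V|$ for every $x$ and every assignment of matrices.

Finally, change the matrices from $P^-$ to $P^+$ one at a time. They differ only by moving mass between $A_k$ and $B_k$, so $P^+m_x\ge(1-\osc_km_x)P^-m_x$. If $x$ is not a root, $Z$ is a linear function of $M_x$ with nonnegative coefficients, and the matrices at the roots do not affect $Z$. Each change therefore multiplies $Z$ by at least $1-\gamma^{-5}2^{1-k}|V|$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:queries}]
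We may assume that the algorithm is deterministic and never repeats a query. At any time, let $F$ and $\bar F$ be the sets of pairs found to be adjacent and nonadjacent. Let $V$ consist of the endpoints of pairs in $F$ and the subjects of vertex queries. Put $V_0=3DQ\Lambda$. For large $C_0$ we have $V_0^2\Lambda/N=o(1)$. Call a transcript \emph{good} if $|V|\le V_0$ at the end, and each edge has an endpoint outside the current $V$ when it is found. Then $(V,F)$ is a forest. Let $o_x$ indicate the types consistent with the vertex query at $x$, with $o_x=1$ if there was none. Define $Z^\pm$ as in Lemma \ref{lem:tree}. Since $2^k=N^2$, we have $Z^+\ge(1-o(1))Z^-$, uniformly over good transcripts.

Consider a reference oracle that answers each pair query positively with probability $\varrho$, independently. It draws types as vertices enter $V$, one at a time. A vertex that enters as a neighbor of $x\in V$ draws its type from $P^-(\sigma_x,\cdot)$, and any other vertex draws from $\pi$. The oracle stops as soon as goodness is violated. A good transcript then has probability
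\[
\mu=\varrho^{|F|}(1-\varrho)^{|\bar F|}Z^- .
\]
The expected number of edges found is at most $\varrho QN\le Q\Lambda$, so $|V|>V_0$ has probability at most $1/D$. While $|V|\le V_0$, at most $V_0^2$ queries have both endpoints in $V$. One of them is answered positively with probability at most $\varrho V_0^2=o(1)$. So the good transcripts have total reference probability $1-o(1)$.

Under $G^\pm$, a good transcript with $Z^->0$ has probability
\[
\varrho^{|F|}Z^\pm\;\E'\prod_{xx'\in\bar F}\big(1-\varrho K^\pm(\sigma_x,\sigma_{x'})\big).
\]
Under $\E'$, the types on $V$ are distributed in proportion to the summands of $Z^\pm$, and the other types are independent with law $\pi$. In particular $\E'K^\pm(\sigma_x,\sigma_{x'})=1$ unless both vertices lie in $V$. Use Jensen's inequality, the bound $\varrho K^\pm\le\Lambda/N$, and $\log(1-u)\ge-u-u^2$ for $0\le u\le1/2$. The expectation is at least
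\[
\exp\big(-\varrho|\bar F|-V_0^2\Lambda/N-Q\Lambda^2/N\big)\ge(1-o(1))(1-\varrho)^{|\bar F|}.
\]
So both $G^+$ and $G^-$ give every good transcript probability at least $(1-o(1))\mu$. The two laws of the transcript are therefore at total variation distance $o(1)$.
\end{proof}

\end{document}
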